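# BF-Max with $t$ Iterations Fails Asymptotically More Often than Predicted

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BF-Max decoder flips, in each iteration, one bit with the largest counter. When the number of iterations equals the number $t$ of errors, a known formula predicts its Decoding Failure Rate (DFR) by assuming that the errors surviving a sequence of correct flips remain uniformly distributed. However, the survivors are exactly the errors that the decoder has passed over. In this paper we determine the cost of this selection bias, without heuristic assumptions, for codes of length $n\to\infty$ with column and row weights $v,w=\Theta(\sqrt n)$. For Gallager's ensemble, when $vw/n$ converges and $tw/n$ tends to a limit in $(0,1/3]$, the average DFR exceeds the prediction by a factor $\exp((C+o(1))\sqrt{v/\ln v})$, with an explicit $C>0$. Changing one exponent corrects the formula to this precision. In the same ensemble, for a range of larger error weights, the prediction tends to 0 while the DFR tends to 1. Finally, in an intermediate range of error weights, we prove a superpolynomial gap for every regular matrix with polylogarithmic row and column overlaps, including almost all double-circulant ones.

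## I. Introduction

Bit-Flipping (BF) decoders [1] perform decryption in cryptosystems based on Moderate-Density Parity-Check (MDPC) codes, such as BIKE [2]. Since decoding failures expose the secret key [3], these schemes need a DFR far below what can be simulated. Their parameters therefore depend on theoretical estimates.

Rigorous bounds are known for one parallel BF iteration [4], [5], and statistical models for a few iterations [4], [6]. Sequential decoders have been described through Markov chains [7], [8]. For quasi-cyclic (QC) codes, weak keys [9] and near-codewords [8], [10] are known to cause additional failures.

The closest work to ours is that of Baldelli, Baldi, Chiaraluce and Santini [11], who propose BF-Max and give a formula for its DFR with $t$ iterations. The formula agrees with their simulations, and rests on two assumptions. The first is that counters are binomial (they are also treated as independent). The second is that this stays true after any number of correct flips, the justification being that the residual errors were drawn uniformly at the start.

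Yet the decoder always removes the error with the largest counter, so it uses up the easiest errors first. We ask whether this bias affects the DFR, and by how much. To our knowledge, this question has not been studied.

*Our contribution.* We prove three results for BF-Max with $t$ iterations, $v,w=\Theta(\sqrt n)$ and $n\to\infty$. Let $z=2\sqrt v\,e^{-2tw/n}$.

1. For Gallager's ensemble, with $vw/n$ convergent and $tw/n$ tending to a limit in $(0,1/3]$, we compute $\ln\mathrm{DFR}$ up to $o(\sqrt{v/\ln v})$ (Theorem III.1). The formula has the right leading exponent, but is too small by a superpolynomial factor. We correct it, and locate the iteration at which failures occur.
2. For the same ensemble, if $z/\sqrt{\ln v}$ tends to a limit in $(\sqrt6-\sqrt2,\,2)$, the formula tends to 0 and the DFR tends to 1 (Theorem IV.1).
3. If $z\gg\sqrt{\ln v}$ and $z=v^{\zeta+o(1)}$ with $\zeta<1/4$, the gap is superpolynomial for every regular matrix with polylogarithmic overlaps (Theorem IV.2). This covers almost all QC matrices of the BIKE type. Unlike the effects in [8]–[10], it does not come from the QC structure.

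We borrow the genie-aided decoder from the analysis of orthogonal matching pursuit by Tropp and Gilbert [12], and the use of column overlaps from Tillich [4]. We also use Lindeberg's replacement method [13] and Stein's exchangeable pairs [14].

## II. Notation and background

We consider parity-check matrices with $n$ columns of weight $v$ and rows of weight $w$, where $v,w=\Theta(\sqrt n)$. A *check* is the support of a row. The error support $E$ is a uniformly random set of $t=O(v\ln v)$ positions. We set
$$q=\frac nw,\qquad \lambda=\frac tq,\qquad \varepsilon=e^{-2\lambda},\qquad p_0=\frac{1-\varepsilon}2,\qquad p_1=\frac{1+\varepsilon}2 .$$
The notation $\tilde O$ hides powers of $\ln v$, and "w.h.p." means with probability $1-o(1)$.

### A. BF-Max and its DFR model

For a set $S$ of residual errors, the counter $\sigma_i(S)$ is the number of checks that contain $i$ and an odd number of elements of $S$. In each iteration, BF-Max flips a position with the largest counter, breaking ties at random. It stops at a null syndrome or after $t$ iterations. Hence it recovers $E$ if and only if it makes $t$ correct flips.

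Let $\rho_1^{(u)}$ (resp., $\rho_0^{(u)}$) be the probability that a check through an erroneous (resp., correct) position is unsatisfied, for a uniform error of weight $u$. For $h=0,1$, let $G_h^{(u)}$ be the distribution function of $\mathrm{Bin}(v,\rho_h^{(u)})$. For $0<\alpha\le1$ define
$$M_\alpha=1-\prod_{u=1}^t(1-f_u),\qquad f_u=\Pr[Z_0\ge Z_1],$$
where $Z_0,Z_1$ are independent, with distribution functions $(G_0^{(u)})^{n-u}$ and $(G_1^{(u)})^{\alpha u}$. The prediction of [11] is exactly $M_1$. Notice that $\max_u f_u\le M_\alpha\le\sum_u f_u$.

### B. Probabilistic tools

The number of marked items in a sample of size $k$, drawn without replacement from $N$ items of which $K$ are marked, is within total variation distance $O((K+k)/N)$ of a Poisson variable with the same mean [15, Ch. 6]. Therefore
$$\rho_1^{(u)}=\frac{1+e^{-2u/q}}2+O\Big(\frac{u+w}n\Big),\qquad \rho_0^{(u)}=\frac{1-e^{-2u/q}}2+O\Big(\frac{u+w}n\Big).\tag{1}$$

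Let $X$ be a sum of independent Bernoulli variables, with variance $\varsigma^2$. If $\mathbb EX$ is an integer, it is a mode of $X$ [16]. If $\varsigma\to\infty$, then, uniformly for $0\le y=o(\varsigma^{1/3})$,
$$\Pr[X>\mathbb EX+y\varsigma]=(1+o(1))\,\overline\Phi(y),\tag{2}$$
where $\overline\Phi$ is the standard Gaussian tail [17].

### C. Gallager's ensemble and the genie-aided decoder

A matrix in Gallager's ensemble consists of $v$ independent *layers*. Each layer is a uniform partition of the positions into $q$ labelled checks of size $w$. For this ensemble the DFR is averaged over the matrix, so we can fix $E$. For fixed $S$, each counter $\sigma_i(S)$ has exactly the binomial law assumed in [11].

Suppose that a function of one layer depends only on which checks contain the elements of $S$, and changes by at most $D$ when two positions are swapped. Exposing these elements one at a time, Azuma's inequality shows that the function is sub-Gaussian with variance proxy $D^2|S|$. Proxies add over layers. This applies, with $D=2$, to the number $c_\ell(S)$ of unsatisfied checks in layer $\ell$.

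The *genie-aided decoder* starts from $S_0=E$. It obtains $S_{m+1}$ from $S_m$ by removing an element attaining
$$\theta_m=\max_{j\in S_m}\sigma_j(S_m).$$
We let both decoders break ties with the same random rankings of the positions, so they agree until the first wrong flip of BF-Max.

Let $\mathcal F$ be generated by these rankings and by the columns indexed by $E$. It determines every $S_m$. Given $\mathcal F$, the counter $\sigma_i(S)$, for $i\notin E$ and $S\subseteq E$, is a sum of $v$ independent Bernoulli variables with parameters
$$\varphi_\ell(S)=c_\ell(S)/q+O(t/n).\tag{3}$$
Indeed, $i$ falls in a given check containing $k$ errors with probability $(w-k)/(n-t)$. Also, $\mathbb E\varphi_\ell(S)=\rho_0^{(|S|)}$ for fixed $S$.

## III. BF-Max: the DFR in the cryptographic regime

In this section the matrix is drawn from Gallager's ensemble, and $v/q$ and $\lambda$ tend to positive limits. Thus $t=\Theta(v)$. Define
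$$\kappa=2\ln\frac{p_1}{p_0},\qquad b=\frac{\varepsilon}{p_0p_1},\qquad d=\frac{\varepsilon v}q,\qquad \beta=d(\kappa+b),\qquad \omega=1-e^{-\beta},\qquad L=\sqrt{\frac{vp_0p_1}{\ln v}} .$$

### A. Main intuition

Suppose that $N$ errors start with a counter above some level $x$, where $N$ is roughly Poisson. In the model, counters are drawn afresh in each iteration. The largest error counter is then at most $x$ only if $N=0$, which has probability about $e^{-\mathbb EN}$.

The real decoder instead uses up these $N$ errors in $N$ iterations, and then descends to level $x$ anyway. Each correct flip separates the counters a little further, and reduces the chance of a wrong flip by a factor $e^{-\beta}$. The right weight is therefore $\mathbb Ee^{-\beta N}\approx e^{-\omega\mathbb EN}$, as if only a fraction $\omega$ of the errors competed for the maximum.

**Theorem III.1.** *Consider BF-Max with $t$ iterations on Gallager's ensemble, with $v,w=\Theta(\sqrt n)$. Let $v/q$ converge, and let $\lambda$ tend to a limit in $(0,1/3]$. Then*
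$$\ln\mathrm{DFR}=-\frac{\kappa\varepsilon}2\,v-\kappa L\ln\frac{e\,\omega t}{\kappa\sqrt{2\pi p_0p_1}}+o(L).\tag{4}$$
*Moreover,*
$$\ln\frac{\mathrm{DFR}}{M_1}=\Big(\kappa\ln\frac1\omega+o(1)\Big)L,\qquad \ln\frac{\mathrm{DFR}}{M_\omega}=o(L).$$
*Conditionally on failure, w.h.p. the first wrong flip occurs at iteration $(1+o(1))\,\kappa L/(e^\beta-1)$.*

For the proof, we set
$$x_0=vp_1+L\ln\frac t{\sqrt{2\pi p_0p_1}},\qquad P_0=e^{-\kappa(x_0-v/2)},\qquad g(\alpha)=\max_a(\kappa a-\alpha e^a)=\kappa\ln\frac{\kappa}{e\alpha},$$
so that (4) reads $\mathrm{DFR}=P_0\,e^{g(\omega)L+o(L)}$. We also use the scales
$$k=\lceil v^{1/4}\rceil,\qquad m_1=\lceil\sqrt v\ln^3v\rceil,\qquad x_1=\sqrt v\ln^4v,\qquad T=\sqrt v\ln^5v,\qquad a^*=(\ln v)^{1/3}.$$
The level $x_0$ is chosen so that, by (2), for $X\sim\mathrm{Bin}(v,p_1+O(1/v))$,
$$t\Pr[X>x_0-aL]=(1+o(1))Le^a\quad\text{uniformly for }|a|\le a^*+1.\tag{5}$$

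### B. Counters along the decoding path

We first estimate the counter of a correct position.

**Lemma III.2.** *Let $X$ be a sum of $v$ independent Bernoulli variables with parameters $\varphi_\ell$, and let $\Delta=\sum_\ell(\varphi_\ell-p_0)$. For every $y$,*
$$\Pr[X\ge y]\le P_0\,e^{\kappa(x_0-y)+b\Delta}.$$
*If $y=x_0+\tilde O(\sqrt v)$ and $\sum_\ell(\varphi_\ell-p_0)^2=\tilde O(1)$, then $\Pr[X>y]$ is at least $e^{-\tilde O(1)}$ times this bound.*

*Proof.* The function $\ln(1-\varphi+\varphi e^\kappa)$ is concave in $\varphi$, with value $\kappa/2$ and slope $b$ at $p_0$. The first claim is thus Chernoff's bound.

For the second, let $y'=\lfloor y\rfloor+1$ and $F(\tau)=\ln\mathbb Ee^{\tau(X-y')}$. By Taylor's formula, $F(\kappa)$ is within $\tilde O(1)$ of the logarithm of the bound. Tilting by $\kappa$ maps the parameter $p_0$ to $p_1$, so $F'(\kappa)=\tilde O(\sqrt v)$ by Cauchy–Schwarz. Also, $F''=\Theta(v)$ on $[\kappa-1,\kappa+1]$. Hence $F$ has a minimizer $\tau^*$, with $F(\tau^*)\ge F(\kappa)-\tilde O(1)$. The law tilted by $\tau^*$ has mean $y'$, which is therefore a mode. This gives $\Pr[X=y']\ge e^{F(\tau^*)}/(v+1)$. ∎

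Write $\Delta(S)=\sum_\ell(\varphi_\ell(S)-p_0)$. By (1), for $0\le m<t$,
$$v(\rho_1^{(t-m)}-p_1)\ge dm-O(1),\qquad v(p_0-\rho_0^{(t-m)})\ge dm-O(1),\tag{6}$$
and both left sides equal $dm+\tilde O(1)$ when $m\le m_1$. By (3), $\Delta(S)$ is within $O(1)$ of a sub-Gaussian variable with proxy $O(1)$.

**Lemma III.3.** *There is an event $\mathcal G\in\mathcal F$, of probability $1-e^{-\Omega(v\ln v)}$, on which:*

*(a) $\theta_m\ge x_0-O(\sqrt v\ln^2v)$ for all $m$, and $\theta_m\ge x_0$ for $m>m_1$;*

*(b) $\Delta(S_m)\le-dm/2$ for $m>m_1$;*

*(c) $\sum_\ell(\varphi_\ell(S_m)-p_0)^2=\tilde O(1)$ for $m\le m_1$.*

*Proof.* (a) Fix $S\subseteq E$ of size $u=t-m$, and first let $u\ge\sqrt v$. In each layer, count the $j\in S$ whose check contains an odd number, at most $\ln v$, of elements of $S$. This count has mean at least $u(\rho_1^{(u)}-1/v)$, and Azuma's inequality applies with $D=2\ln v$. Its sum over layers falls $v\sqrt u\ln^2v$ below its mean with probability at most $e^{-v\ln^2v/8}$.

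We take a union bound over at most $2^t$ sets $S$. Since a maximum is at least an average, (6) gives
$$\theta_m\ge vp_1+dm-O(v\ln^2v/\sqrt u).$$
The last term is $O(\sqrt v\ln^2v)$ for $m\le t/2$, and $o(m)$ for all $m>m_1$. Since $x_0-vp_1=O(\sqrt{v\ln v})$, both claims follow.

Now let $u<\sqrt v$. Expose the $uv$ pairs (element of $S$, layer) in turn. Each lands in an already occupied check with conditional probability at most $2u/q$. The probability that some $S$ has more than $uvp_0/4$ such collisions is at most
$$\sum_{1\le u<\sqrt v}t^u\,2^{uv}(2u/q)^{uvp_0/4}=e^{-\Omega(v\ln v)}.$$
Otherwise, the average counter in $S$ is at least $v(1-p_0/2)>x_0$.

(b) The variable $\Delta(S)$ exceeds its mean by $\sqrt v\ln v$ with probability $e^{-\Omega(v\ln^2v)}$. Use (6) and a union bound over $S$.

(c) The independent variables $c_\ell(E)/q-p_0$ have mean $O(1/v)$ and proxy $O(1/v)$. So $\mathbb E\exp(\delta v(c_\ell(E)/q-p_0)^2)\le2$ for some constant $\delta>0$. Their squares thus sum to more than $\ln v$ with probability at most $2^ve^{-\delta v\ln v}$. Finally, $|c_\ell(S_m)-c_\ell(E)|\le m$. ∎

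The next lemma shows that the first $m_1$ correct flips shift counters almost deterministically, whichever errors are chosen. Let $\Xi$ be the largest of all the quantities
$$\big|\Delta(E\setminus R)+d|R|\big|\qquad\text{and}\qquad\Big|\frac1k\sum_{j\in B}\big(\sigma_j(E\setminus R_j)-\sigma_j(E)-d|R_j|\big)\Big|.$$
Here $R\subseteq E$ has size at most $m_1$, $B\subseteq E$ has size $k$, and the sets $R_j\not\ni j$ are initial segments of one sequence of $m_1$ distinct errors.

**Lemma III.4.** *For every constant $K>0$, $\mathbb Ee^{K\Xi}=e^{o(L)}$. Moreover, $\Pr[\Xi>v^{2/5}]\le e^{-\sqrt v}$ for large $n$.*

*Proof.* By the inequalities of Jensen and Markov, it suffices to show that $\mathbb E\exp(v^{1/8}\Xi)\le e^{\tilde O(\sqrt v)}$. There are $e^{\tilde O(\sqrt v)}$ quantities, so we can bound each separately. Before taking absolute values, each has mean $\tilde O(1)$. For the first type, the bound follows from sub-Gaussianity.

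For the second type, let $D_\ell$ be the contribution of layer $\ell$ to $\sum_{j\in B}(\sigma_j(E\setminus R_j)-\sigma_j(E))$. Expose the elements of the sequence outside $B$, and then those of $B$. Let $V$ count the elements of $B$ landing in an occupied check. Then $|D_\ell|\le2V$, and $V$ is dominated by $\mathrm{Bin}(k,2(m_1+k)/q)$, whose mean is $o(1)$. For $\eta=\pm v^{1/8}/k$,
$$\ln\mathbb Ee^{\eta(D_\ell-\mathbb ED_\ell)}\le\mathbb E[e^{\eta D_\ell}-1-\eta D_\ell]\le\eta^2\,\mathbb E[e^{2V}-1]=O(\eta^2km_1/q).$$
The sum over the $v$ layers is $\tilde O(\sqrt v)$. ∎

### C. The number of easy errors

Let $N(x)=|\{j\in E:\sigma_j(E)>x\}|$. We show that its lower tail is that of independent counters, starting from one layer. Let $Y_j$ indicate that the check of $j\in E$ in that layer is initially unsatisfied, and let $\rho=\rho_1^{(t)}$.

**Lemma III.5.** *If $0\le\eta_j\le v^{-1/3}$ and $\sum_{j\in E}\eta_j\le\ln^8v$, then*
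$$\mathbb Ee^{-\sum_j\eta_jY_j}=\big(1+\tilde O(1/v)\big)\prod_j(1-\rho+\rho e^{-\eta_j}).$$

*Proof.* Fix $j$ and let $W=\exp(-\sum_{i\in B}\eta_iY_i)$, with $B\subseteq E\setminus\{j\}$. It suffices to prove
$$\mathbb E[Y_jW]=\big(\rho+\tilde O(1/v)\big)\mathbb EW.\tag{7}$$
Indeed, we can then insert the factors $e^{-\eta_jY_j}$ one at a time, each with relative error $\eta_j\tilde O(1/v)$.

Let $C$ be the check of $j$, and let $C'$ be an independent uniform $w$-set containing $j$. Swap $C\setminus C'$ with $C'\setminus C$ along a uniform bijection, and use primes for the resulting layer. The two layers form an exchangeable pair, and $Y_j'$ is independent of $W$. Since $|W-W'|\le(W+W')\sum_{i\in B}\eta_i|Y_i-Y_i'|$, we get
$$\big|\mathbb E[Y_jW]-\rho\,\mathbb EW\big|=\big|\mathbb E[Y_j'(W'-W)]\big|\le2\sum_{i\in B}\eta_i\,\mathbb E\big[W\,\mathbf 1\{Y_i\ne Y_i'\}\big].$$

We show that each expectation on the right is $\tilde O(1/v)\mathbb EW$. Call a layer *light* if each check contains at most $\Lambda=\ln^9v$ errors. A layer is not light with probability at most $e^{-\Lambda}\le\mathbb EW/v$.

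Suppose that the first layer is light and $i\notin C$. Then $Y_i$ changes only if $C'$ contains an error from the check of $i$, or an error of $C$ is moved into that check. This has conditional probability $O(\Lambda/q)$.

For the case $i\in C$, note that if both layers are light, only $O(\Lambda^2)$ indicators change, so $W'\le2W$. Hence
$$\mathbb E[W\mathbf 1\{i\in C\}]=\mathbb E[W'\mathbf 1\{i\in C'\}]\le\frac{2w}n\mathbb EW+2e^{-\Lambda}.$$
This proves (7). ∎

**Lemma III.6.** *Uniformly for $|a|\le a^*$ and $s$ in a compact subset of $(0,\infty)$,*
$$\mathbb Ee^{-sN(x_0-aL)}\le\exp\big(-(1-e^{-s}-o(1))e^aL+o(L)\big)+e^{-T/2}.$$
*For bounded $a$, we also have $\mathbb Ee^{-sN(x_0-aL)}\ge\exp(-(1-e^{-s})e^aL-o(L))$.*

*Proof.* Let $h=L/\ln^2v$, $\psi(y)=s\min\{1,e^{(y-x)/h}\}$ and $\Psi=\sum_{j\in E}\psi(\sigma_j(E))$. Then
$$sN(x)\le\Psi\le sN(x-h\ln t)+s.\tag{8}$$
One layer at a time, replace the vector $(Y_j)_{j\in E}$ with independent Bernoulli variables of parameter $\rho$.

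In one step, condition on the sums $y_j$ of the other layers. Then $\Psi=\sum_j\psi(y_j)+\sum_j\eta_jY_j$, where
$$0\le\eta_j=\psi(y_j+1)-\psi(y_j)\le2\psi(y_j)/h .$$
If $\sum_j\psi(y_j)\le T$, Lemma III.5 applies. Otherwise $e^{-\Psi}\le e^{-T}$, both before and after the replacement.

After $v$ steps, $\mathbb Ee^{-\Psi}$ has therefore changed by at most a factor $e^{\tilde O(1)}$ and an additive term $e^{-T+\tilde O(1)}$. For independent counters,
$$\mathbb Ee^{-sN(x)}=\big(1-(1-e^{-s})\Pr[\mathrm{Bin}(v,\rho)>x]\big)^t .$$
Since (8) holds in both models and $h\ln t=o(L)$, the claims follow from (5). ∎

### D. Proof of Theorem III.1

We have $P_0=e^{-O(v)}$, so probabilities $e^{-\Omega(v\ln v)}$ are negligible.

*Lower bound.* Let $a=\ln(\kappa/\omega)$, $x=x_0-aL$ and $N=N(x)$. Suppose that $\mathcal G$ holds, $\Xi\le v^{2/5}$ and $N+k\le m_1$.

Among the first $N+k$ errors removed by the genie, at least $k$ have initial counter at most $x$. Take $k$ of them as $B$, with $R_j$ the set removed before $j$. The definition of $\Xi$ then gives an $\mathcal F$-measurable index $m<N+k$ with $\theta_m\le x+dm+\Xi$.

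Decoding fails if a fixed $i\notin E$ has $\sigma_i(S_m)>x+dm+\Xi$. By Lemmas III.2 and III.3(c), the conditional probability of this event is at least
$$P_0\,e^{\kappa aL-\kappa dm-bdm-o(L)}\ge P_0\,e^{\kappa aL-\beta N-o(L)}.$$
Taking expectations and using Lemmas III.4 and III.6,
$$\mathrm{DFR}\ge P_0\,e^{\kappa aL-o(L)}\big(\mathbb Ee^{-\beta N}-2e^{-\sqrt v}-e^{-\beta(m_1-k)}\big)\ge P_0\,e^{g(\omega)L-o(L)}.$$

*Upper bound: positions outside $E$.* Let $\mathcal B_m$ be the event that $\sigma_i(S_m)\ge\theta_m$ for some $i\notin E$. By Lemma III.2,
$$\Pr[\mathcal B_m\mid\mathcal F]\le nP_0\exp\big(\kappa(x_0-\theta_m)+b\Delta(S_m)\big).\tag{9}$$
On $\mathcal G$, the terms with $m>m_1$ are at most $nP_0e^{-bdm_1/2}$, which is negligible.

Let $m\le m_1$ and $x=\lceil\theta_m-dm+\Xi\rceil$. Then $N(x)<m+k$. Otherwise, $k$ errors with initial counter above $x$ would lie in $S_m$, and their average current counter would exceed $\theta_m$. On $\mathcal G$ we also have $x\ge x_0-x_1$. So, for any $s>0$, the exponent in (9) is at most
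$$(s-\beta)m+Q+O(\Xi+k),\qquad Q=\max_{y\in\mathbb Z,\ y\ge x_0-x_1}\big[\kappa(x_0-y)-sN(y)\big].$$

Fix $p>1$ and write $y=x_0-aL$. We split the contributions to $\mathbb Ee^{pQ}$ into three ranges.

- The range $a<-a^*$ contributes at most $e^{-p\kappa a^*L}$.
- The range $a>a^*$ contributes at most $e^{p\kappa x_1}\mathbb Ee^{-psN(x_0-a^*L)}\le e^{-T/3}$, by Lemma III.6 and since $Le^{a^*}\gg T\gg x_1$.
- The range $|a|\le a^*$ contains at most $v$ integers $y$, and Lemma III.6 applies to each.

Therefore
$$\ln\mathbb Ee^{pQ}\le L\max_a\big[p\kappa a-(1-e^{-ps})e^a\big]+o(L).$$
We apply Hölder's inequality and Lemma III.4, and then let $p\downarrow1$. Uniformly for $m\le m_1$ and $s$ in a compact subset of $(0,\infty)$, this gives
$$\Pr[\mathcal B_m\cap\mathcal G]\le P_0\exp\big((s-\beta)m+g(1-e^{-s})L+o(L)\big).\tag{10}$$
With $s=\beta$, the sum over $m$ is at most $P_0e^{g(\omega)L+o(L)}$.

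*Upper bound: corrected positions.* On $\mathcal G$, the only remaining cause of failure is a second flip of some $j\in E$. Every $\theta_m$ is at least $vp_1-o(v)$, so the counter of $j$ just after its removal is at most $vp_0+o(v)$. For $j$ to be flipped again, $(\varepsilon-o(1))v$ of its checks must become unsatisfied as further errors are removed. Each such check contains at least two errors other than $j$.

In one layer, this has probability at most $\lambda^2/2$. A union bound over $j$ and over sets of layers bounds the total probability by
$$t\Big(\frac{e\lambda^2}{2\varepsilon}\Big)^{(\varepsilon-o(1))v},\qquad\text{whereas}\qquad P_0=(\tanh\lambda)^{(\varepsilon+o(1))v}.$$
The ratio of the two bases is $\frac12\lambda^2e^{1+2\lambda}\coth\lambda$. It increases with $\lambda$ and is below $0.92$ at $\lambda=1/3$. So this contribution is at most $P_0e^{-\Omega(v)}$, and (4) follows.

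*The first wrong flip.* The derivative of $s\mapsto g(1-e^{-s})$ at $\beta$ is $-\mu$, where $\mu=\kappa/(e^\beta-1)$. Fix $\delta>0$. Apply (10) with $s=\beta-\eta$ when $m\ge(\mu+\delta)L$, and with $s=\beta+\eta$ when $m\le(\mu-\delta)L$. For a small enough constant $\eta>0$, these iterations contribute at most $P_0e^{(g(\omega)-\eta\delta/2+o(1))L}=o(\mathrm{DFR})$.

*The model.* It remains to show that $M_\alpha=P_0e^{g(\alpha)L+o(L)}$ for $\alpha\in\{1,\omega\}$. Let $X_u\sim\mathrm{Bin}(v,\rho_0^{(u)})$. For every $x$,
$$\Pr[X_u>x]\,G_1^{(u)}(x)^{\alpha u}\le f_u\le n\sum_{y=0}^v\Pr[X_u=y]\,G_1^{(u)}(y)^{\alpha u}.$$
Taking $u=t$ and $x=x_0-L\ln(\kappa/\alpha)$, Lemma III.2 and (5) give the lower bound.

For the upper bound, let $u=t-m$ with $m\le v^{0.9}$, and write $y=x_0-aL$. By (5), (6) and Lemma III.2, a summand with $|a|\le a^*$ is at most
$$P_0\exp\big(L[\kappa a-(\alpha-o(1))e^a]+O(1)\big).$$
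The other summands with $y\ge x_0-x_1$ are negligible, as in the estimate of $Q$. For $y<x_0-x_1$, Hoeffding's inequality gives $G_1^{(u)}(y)^{\alpha u}=e^{-\Omega(v\ln v)}$.

For $m>v^{0.9}$, use $f_u\le n\Pr[X_u\ge x_0]+G_1^{(u)}(x_0)^{\alpha u}$. The first term is at most $nP_0e^{-bdm+O(1)}$. The second is $e^{-\Omega(v\ln v)}$. For $u\ge\sqrt v$, this follows from (6) and Hoeffding's inequality. For $u<\sqrt v$, it follows from $1-\rho_1^{(u)}=O(v^{-1/2})$. Summing over $u$ completes the proof. ∎

**Remark III.7.** The bound $1/3$ on $\lambda$ is used only for the corrected positions, so the lower bound on $\mathrm{DFR}/M_1$ holds for every positive limit of $\lambda$. Also, (10) with $m=0$ and $s$ large shows that the first flip is wrong with probability at most $M_1e^{o(L)}$. The gap thus arises only after the decoder has started selecting errors.

## IV. BF-Max: larger error weights

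We now let $\varepsilon\to0$, with $t=\Theta(v\ln v)$. A counter has standard deviation about $\sqrt v/2$. In this unit, the mean counters of erroneous and correct positions differ by about
$$z=2\varepsilon\sqrt v .$$
We first bound the prediction.

**Lemma IV.1.** *For every fixed $\xi\in(0,\sqrt2)$,*
$$M_1\le nt\exp\Big(-\tfrac12\big(z+\xi\sqrt{\ln v}-o(1)\big)^2\Big)+t\exp\big(-v^{1-\xi^2/2-o(1)}\big).$$

*Proof.* Let $y=vp_1+\frac\xi2\sqrt{v\ln v}$. Then
$$f_u\le n\Pr[\mathrm{Bin}(v,\rho_0^{(u)})\ge y]+G_1^{(u)}(y)^u .$$
The first term is bounded by (1) and Hoeffding's inequality. For $u\ge q$, (1) and (2) give $1-G_1^{(u)}(y)\ge v^{-\xi^2/2-o(1)}$. For $u<q$, we have $\rho_1^{(u)}\ge\frac12+\Omega(1)$, so $G_1^{(u)}(y)=e^{-\Omega(v)}$. Sum over $u$. ∎

### A. The waterfall region

**Theorem IV.1.** *Consider BF-Max with $t$ iterations on Gallager's ensemble, with $v,w=\Theta(\sqrt n)$. If $z/\sqrt{\ln v}\to z_*\in(\sqrt6-\sqrt2,\,2)$, then $M_1\to0$ and $\mathrm{DFR}\to1$.*

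This range corresponds to an interval of about $0.33\,n/w$ error weights.

*Proof.* Since $nt=v^{3+o(1)}$, the first claim follows from Lemma IV.1, choosing $\xi$ with $z_*+\xi>\sqrt6$.

For the second, let $m=\lceil v/\ln v\rceil$ and $x=\sqrt v(\ln v)^{1/4}$. Let $c(S)=\sum_\ell c_\ell(S)$ be the syndrome weight. There are $e^{O(m\ln\ln v)}$ sets $R\subseteq E$ with $|R|\le m$. For each of them, (1), (3) and Azuma's inequality show that
$$c(E\setminus R)/q\ge vp_0-2x\tag{11}$$
fails with probability $e^{-\Omega(m\sqrt{\ln v})}$. So w.h.p. (11) holds for all of them.

Fix $R$ of size $m$. Expose the columns of $E\setminus R$, and then add the elements of $R$ one at a time. Adding an element to the current set $S$ changes $c_\ell$ by $\pm1$, with conditional mean $1-2c_\ell(S)/q+\tilde O(1/v)$. The sum of these $mv$ increments exceeds the sum of their conditional means by $mx$ with probability $e^{-\Omega(m\sqrt{\ln v})}$. Together with (11), this shows that, w.h.p., for all such $R$,
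$$c(E)-c(E\setminus R)\le m(v\varepsilon+6x).$$
Flipping a position with counter $\theta$ lowers the syndrome weight by $2\theta-v$. Applying the last bound to $R=E\setminus S_m$, we find an $\mathcal F$-measurable index $m'<m$ with $\theta_{m'}\le vp_1+3x$.

By Azuma's inequality for $c_\ell(E)$, and since $m=o(q)$, w.h.p. every $\varphi_\ell(S_{m'})$ is $\frac12+o(1)$. Condition on $\mathcal F$, assuming all these events. For $i\notin E$, the counter $\sigma_i(S_{m'})$ has variance $(\frac14+o(1))v$, and its mean is at least $vp_0-3x$.

Fix $z'\in(z_*,2)$. Call $i\notin E$ *high* if this counter exceeds its mean by more than $\frac{z'}2\sqrt{v\ln v}$. A high position has a counter above $\theta_{m'}$, and so causes failure. By (2), the expected number of high positions is $v^{2-z'^2/2+o(1)}\to\infty$.

Conditioning on one more column changes each Bernoulli parameter by $O(1/n)$. By (2) again, two given positions are both high with $1+o(1)$ times the product of their probabilities. Chebyshev's inequality shows that w.h.p. a high position exists. ∎

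### B. Individual codes, including QC codes

We say that a matrix has *overlaps at most $\gamma$* if any two distinct columns, and any two distinct rows, have at most $\gamma$ ones in common.

Almost all matrices made of two $r\times r$ circulant blocks of weight $v=\Theta(\sqrt r)$ have overlaps $O(\ln v)$. To see this, note that each overlap is a sum of at most two terms $|J\cap(J'+s)|$, where $J,J'$ are block supports and $s\ne0$ if the blocks coincide. If such a term is at least $3k$, then $k$ disjoint pairs of support elements have difference $s$. This has probability at most $\binom rk(v/r)^{2k}$, which is $o(1/r)$ for $k=\lceil\ln r\rceil$.

**Theorem IV.2.** *Let $\mathbf H$ be any matrix with constant column and row weights $v,w=\Theta(\sqrt n)$, and overlaps at most $\gamma=\tilde O(1)$. Suppose that $z/\sqrt{\ln v}\to\infty$ and $z=v^{\zeta+o(1)}$, with $0\le\zeta<1/4$. Then BF-Max with $t$ iterations satisfies*
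$$\ln\frac{\mathrm{DFR}(\mathbf H)}{M_1}\ge\big(\sqrt{2-4\zeta}-1-o(1)\big)\,z\sqrt{\ln v}.$$
*In particular, the ratio grows faster than every power of $n$.*

The matrix is now fixed, and we change the law of the error. Fix a position $i$. For $j\ne i$, set
$$U=\frac{2(\sigma_i(E)-vp_0)}{\sqrt v},\qquad U_j=\frac{2(\sigma_j(E)-vp_1)}{\sqrt v}.$$
Let $\mathbb P_s$ be the law of $E$ given $i\notin E$, reweighted by $e^{sU}$. Let $\mathbb P^j_{s,y}$ be $\mathbb P_s$ given $j\in E$, reweighted by $e^{yU_j}$.

**Lemma IV.2.** *Under the hypotheses of Theorem IV.2, uniformly in $j$ and $s,y\in[0,2z]$,*
$$\mathbb E_sU=s+o(1),\qquad \mathbb E^j_{s,y}U_j=y+o(1).$$

*Proof.* We treat $\mathbb P^j_{s,y}$. For $\mathbb P_s$, omit $j$ throughout. Call the positions other than $i,j$ *free*, and let $t'$ be the number of free errors.

Let $\mathcal A$ be the set of checks containing $i$ or $j$. The weight $e^{sU+yU_j}$ is a product of one factor for each check in $\mathcal A$. Fix a check $C$ containing exactly one of $i,j$, and let $W$ be the weight with the factor of $C$ omitted. Toggling a free position changes $\ln W$ by $O(\gamma\varepsilon)$. Let $K$ be the number of free errors in $C$. We claim that, under the conditioned uniform law,
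$$\mathbb E[(-1)^KW]=\big(\varepsilon+\tilde O(\varepsilon^2)\big)\mathbb EW.\tag{12}$$

Let $k_0=\lceil\ln^2v\rceil$. Draw $K$, and independently a uniform set $B$ of $t'-k_0$ free positions outside $C$. We regard $W$ as a function of the set of free errors, which we generate as follows.

- If $K\le k_0$, add to $B$ exactly $K$ random free positions in $C$ and $k_0-K$ outside $C\cup B$. Then $W/W(B)=1+o(1)$.
- If $K>k_0$, delete $K-k_0$ random elements of $B$ and add $K$ random free positions in $C$. Then $W/W(B)\le2^K$.

Since $\Pr[K=h]\le(2\lambda)^h/h!$ and $\lambda=O(\ln v)$, the second case contributes $O(1/v)$ to $\mathbb E[W/W(B)\mid B]$.

In the first case, at a cost $\tilde O(1/v)$ in total variation, we may take $K$ to be Poisson with mean $\lambda$, and the added positions to be independent given $K$. Each added position lies in at most $2\gamma$ checks of $\mathcal A$. Another one lies in a given check other than $C$ with probability $O(\gamma/v)$, by the bound on row overlaps. So, except with probability $\tilde O(1/v)$, no two added positions share a check of $\mathcal A\setminus\{C\}$.

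When this holds, $W/W(B)$ is the product, over the added positions $l$, of the ratios $W(B\cup\{l\})/W(B)$. Let $\phi_1$ and $\phi_0$ be the averages of this ratio over the available positions inside and outside $C$. Both are $1+\tilde O(\varepsilon)$. Uniformly in $B$,
$$\mathbb E[(\pm1)^KW\mid B]=W(B)\,\phi_0^{k_0}\Big(e^{\lambda(\pm\phi_1/\phi_0-1)}+\tilde O(1/v)\Big).$$
The quotient of these two expressions is $e^{-2\lambda\phi_1/\phi_0}+\tilde O(1/v)=\varepsilon+\tilde O(\varepsilon^2)$, because $\varepsilon^2\ge1/v$. This proves (12).

By (12), under the weight $W$, the check $C$ is unsatisfied with probability $p_0+\tilde O(\varepsilon^2)$ if $i\in C$, and $p_1+\tilde O(\varepsilon^2)$ if $j\in C$. Restoring its factor multiplies the odds by $e^\tau$, with $\tau=2s/\sqrt v$ or $\tau=2y/\sqrt v$, respectively. Since $\tau=O(\varepsilon)$, this adds $\tau/4+O(\varepsilon^2)$ to the probability.

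Finally, sum over $C$, and recall that at most $\gamma$ checks contain both $i$ and $j$. The error in the normalized means is $\tilde O(\varepsilon^2\sqrt v)=v^{2\zeta-1/2+o(1)}=o(1)$. ∎

*Proof of Theorem IV.2.* Fix a small $\delta>0$, and let
$$y=(1+\delta)\sqrt{\ln v},\qquad s=z+(1+2\delta)\sqrt{\ln v},\qquad m=\lceil v^{(1-\delta)/2}\rceil .$$
The means in Lemma IV.2 are derivatives of log-moment generating functions. Integrating them gives
$$\ln\mathbb E_0e^{sU}=\frac{s^2}2+o(s),\qquad \mathbb E_se^{\pm(U-s)}=O(1),\qquad \ln\mathbb E_s[e^{yU_j}\mid j\in E]=\frac{y^2}2+o(y).$$
So, under $\mathbb P_s$, the expected number of errors with $U_j>y$ is at most $te^{-y^2/2+o(y)}=o(m)$. Let $\mathcal E$ be the event that fewer than $m$ errors have $U_j>y$, and that $|U-s|\le\frac\delta2\sqrt{\ln v}$. Then $\mathbb P_s[\mathcal E]\to1$.

On $\mathcal E$, decoding fails. Indeed, if the first $m$ flips were correct, one of them would remove an error $j$ with $U_j\le y$. Initially,
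$$\sigma_i(E)-\sigma_j(E)=\frac{\sqrt v}2(U-U_j-z)\ge\frac\delta4\sqrt{v\ln v}>2m\gamma .$$
Each earlier flip changes each of these two counters by at most $\gamma$. So $j$ could not have had the largest counter when it was flipped.

Undoing the change of measure,
$$\mathrm{DFR}(\mathbf H)\ge(1-o(1))\exp\Big(\frac{s^2}2-o(s)-s\big(s+\tfrac\delta2\sqrt{\ln v}\big)\Big)=\exp\Big(-\frac{z^2}2-\big(1+O(\delta)\big)z\sqrt{\ln v}\Big).$$
On the other hand, for $\xi<\sqrt{2-4\zeta}$ the second term in Lemma IV.1 is negligible, so
$$M_1\le\exp\Big(-\frac{z^2}2-(\xi-o(1))z\sqrt{\ln v}\Big).$$
Let $\delta\downarrow0$ and $\xi\uparrow\sqrt{2-4\zeta}$. ∎

## V. Conclusion

We have shown that correct flips of BF-Max bias the residual errors enough to make the known DFR formula asymptotically optimistic. For Gallager's ensemble with $tw/n$ tending to a limit in $(0,1/3]$, we have determined the logarithm of the gap to first order. Replacing $u$ competing errors with $\omega u$ corrects the formula to that precision. For individual codes, including QC codes, we have proved only a lower bound on the gap, in the range of Theorem IV.2. All results concern exactly $t$ iterations and are asymptotic. They do not conflict with the simulations in [11], and they do not quantify the loss for any specific parameter set.
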